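\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Pb}{\mathbf{Pr}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Pbar}{\overline{\Phi}}

\begin{document}

\title{On the Optimal Coefficients in the Exponential Bounds for Functions of Independent Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounds of the form $\alpha\exp\{-\beta t^2/\sum c_i^2\}$ for the absolute deviation from the mean of an arbitrary function of independent random variables with bounded differences $c_1,\ldots,c_n$. Two results are proved.
1) After the continuity correction $\frac12\max c_i$, the setting $\{\alpha,\beta\}=\{1,2\}$ is valid for every deviation, and none of the three constants can be improved. This removes the factor $2$ from McDiarmid's inequality and strengthens Nikulin's bound for Bernoulli variables.
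2) Without a correction, the best bound in terms of $z=2t/\sqrt{\sum c_i^2}$ is the two-sided normal tail multiplied by $1+3z^{-2}+o(z^{-2})$. The multiplier known previously was $5.699\ldots$
Both results follow from inequalities of Gaussian isoperimetric type for weighted Hamming distances.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random variables with values in arbitrary measurable spaces. Let $f=f(X_1,\ldots,X_n)$ be a measurable function which changes by at most $c_i>0$ when only its $i$th argument is changed. Put
$$a_i=\frac{c_i}{2},\qquad a=\max_i a_i,\qquad \sigma^2=\sum_{i=1}^n a_i^2 .$$
The basic example is the number of successes in $n$ Bernoulli trials with success probability $p$, where $a=\frac12$ and $\sigma^2=\frac n4$. Throughout, $Z$ is a standard normal variable with density $\phi$, distribution function $\Phi$ and tail $\Pbar=1-\Phi$.

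For Bernoulli trials, Uspensky \cite{Usp} obtained the bound
$$\Pb\Big(\Big|\frac1n\sum_{i=1}^nX_i-p\Big|>\varepsilon\Big)\le\alpha\exp\{-\beta\varepsilon^2n\}$$
with $\{\alpha,\beta\}=\{2,\frac12\}$, and Hoeffding \cite{Hoef} with $\{2,2\}$. Nikulin \cite{Nik} lowered the linear coefficient to one. His main result gives
\begin{equation}\label{eq:nik}
\Pb\Big(\Big|\frac1n\sum_{i=1}^nX_i-p\Big|>\varepsilon\Big)<\exp\Big\{-\frac{2\varepsilon^2n}{1+\varepsilon^2}\Big\}
\end{equation}
in the discrete case, where $np$ and $n\varepsilon$ are integers. In that case the binomial inequalities of Zubkov and Serov \cite{ZS}, combined with Pinsker's inequality, give the bound $2\Pbar(2\varepsilon\sqrt n)$. So the setting $\{1,2\}$ is already known there.

For a general function, McDiarmid \cite{McD} proved
\begin{equation}\label{eq:mcd}
\Pb(|f-\Eb f|\ge z\sigma)\le2e^{-z^2/2},\qquad z>0.
\end{equation}
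For equal $c_i$, sharper results were found by Harper \cite{Har} and Bentkus \cite{Ben}. For arbitrary $c_i$ and large $z$, the best result known to us is due to Pinelis \cite[Theorem 4.2]{Pin06}:
\begin{equation}\label{eq:pin}
\Pb(|f-\Eb f|\ge z\sigma)\le 5!\,(e/5)^5\cdot2\Pbar(z),\qquad 5!\,(e/5)^5=5.699\ldots
\end{equation}
In the special case of weighted sums of symmetric signs, the best constant multiplier is $3.178\ldots$ \cite{BD}, and Pinelis \cite{Pin12} confirmed a conjecture of Efron by obtaining the multiplier $1+14.11/z$.

Section~\ref{sec:main} contains the induction step on which all our proofs rest. In Section~\ref{sec:bern} we prove that, for every $f$ and every $t>0$,
\begin{equation}\label{eq:one}
\Pb\Big(|f-\Eb f|\ge t+\frac12\max_ic_i\Big)\le\exp\Big\{-\frac{2t^2}{\sum_i c_i^2}\Big\}.
\end{equation}
Section~\ref{ssec:opt} shows that the constants in (\ref{eq:one}) are optimal.

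Section~\ref{sec:asym} treats bounds without a continuity correction. We prove that
\begin{equation}\label{eq:two}
\sup\Pb(|f-\Eb f|\ge z\sigma)=2\Pbar(z)\Big(1+\frac{3+o(1)}{z^2}\Big),\qquad z\to\infty,
\end{equation}
where the supremum is over all $n$, $X_i$, $c_i$ and $f$. The bounds are compared in Section~\ref{ssec:rel}.

\section{Main lemma and definitions}\label{sec:main}

The function $\lambda=\phi/\Pbar$ is convex, and $0<\lambda'(y)=\lambda(y)(\lambda(y)-y)<1$; see \cite{Sam}. In particular, $\Pbar$ is log-concave and $\lambda(y)-y$ is decreasing. We also use the increasing function
$$\Psi(y):=\Eb(y-Z)_+=\phi(y)+y\Phi(y)=y+\Pbar(y)(\lambda(y)-y).$$

On the product of the first $k$ spaces, equipped with the law of $(X_1,\ldots,X_k)$, consider the weighted Hamming distance
$$d(x,x')=\sum_{i\le k}2a_i\mathbf 1\{x_i\ne x_i'\}.$$
For $k=n$ we have $|f(x)-f(x')|\le d(x,x')$. Put $\sigma_k^2=\sum_{i\le k}a_i^2$. For a measurable set $A$ define its normal score $\nu(A)$ by $\Pbar(\nu(A))=\Pb(A)$, and for $r>0$ let
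$$\psi_k(r):=\inf\{\nu(A)+\nu(B):\ \Pb(A)>0,\ \Pb(B)>0,\ d(A,B)\ge r\},$$
where $\inf\emptyset=\infty$. The function $\psi_k$ is nondecreasing. It is nonnegative because $A$ and $B$ are disjoint.

For the standard Gaussian measure and the Euclidean distance, the analogue of $\psi_n(r)$ equals $r$ by the isoperimetric theorem \cite{Bor,ST}. We shall show that $\psi_n(r\sigma)$ is almost as large. An inequality of this form with $\sqrt{2\log(1/\Pb(A))}$ in place of $\nu(A)$ goes back to Marton \cite{Mar}.

Inequality (\ref{eq:g1}) below is a one-dimensional form of an estimate of Mikulincer and Shenfeld \cite{MS}, obtained with the heat flow of Kim and Milman \cite{KM}. We repeat that argument because we need the refinement (\ref{eq:g2}).

\begin{lemma}\label{lm:g}
Suppose that $U$ is a random variable with $|U|\le b$, where $b>0$, and let $g(x)=\Phi^{-1}(\Eb\,\Phi(x-U))$. Then, for all $x$ and $s>0$,
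\begin{equation}\label{eq:g1}
g(x+s)-g(x)\ge se^{-b^2/2}.
\end{equation}
If also $b\le1$ and $\ell:=sbe^{-b^2/2}\le5$, then
\begin{equation}\label{eq:g2}
g(x+s)-g(x)\ge s\Big(1-\frac{b^2}2-Cb^4\Big)+b\,\gamma(\ell)\,\ell^3 .
\end{equation}
Here $C$ is an absolute constant, and $\gamma$ is a fixed function on $(0,5]$ with $\inf\gamma>0$ and $\gamma(0+)=\frac1{48}$.
\end{lemma}
\textit{Proof:}
Take $Z$ independent of $U$, and let $p_t$ be the density of $\sqrt tZ+U$, $t\ge1$. Fix $x$, put $y=g(x)$, and let $x_t$ be the quantile of order $\Phi(y)$ of this density. Then $x_1=x$ and $|x_t-y\sqrt t|\le b$. The heat equation $\partial_tp_t=\frac12p_t''$ gives $\dot x_t=-\frac12(\log p_t)'(x_t)$. Hence
$$\frac{d}{dt}\log\big(\sqrt t\,p_t(x_t)\big)=\frac1{2t}+\frac12(\log p_t)''(x_t)=\frac{V_t}{2t^2},$$
where $V_t$ is the conditional variance of $U$ given $\sqrt tZ+U=x_t$. Since $\sqrt t\,p_t(x_t)\to\phi(y)$ as $t\to\infty$, and $g'(x)=p_1(x)/\phi(y)$, we obtain
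\begin{equation}\label{eq:flow}
\log g'(x)=-\int_1^\infty\frac{V_t}{2t^2}\,dt .
\end{equation}
As $0\le V_t\le b^2$, we have $e^{-b^2/2}\le g'\le1$. This proves (\ref{eq:g1}).

Let $m(w)$ and $v(w)$ be the mean and the variance of $U/b$ after its law is reweighted by $e^{wU/b}$. Since $|U/b|\le1$,
$$m'=v,\qquad 1-v\ge m^2,\qquad |v'|\le2v .$$
The conditional law which defines $V_t$ has the weight
$$\exp\{x_tU/t-U^2/(2t)\}=\exp\{yU/\sqrt t+O(b^2)\}.$$
A variance is the minimum of the second moments about all points, so $V_t=b^2v(by/\sqrt t)e^{O(b^2)}$, uniformly in $y$. The substitution $u=t^{-1/2}$ in (\ref{eq:flow}) gives
$$g'(x)=1-\frac{b^2}2+b^2G(bg(x))+O(b^4),\qquad G(w):=\int_0^1u\,(1-v(wu))\,du .$$
Because $g'\le1$, the integral of $b^2G(bg)$ over $[x,x+s]$ is at least $b\int_JG$, where $J$ is some interval of length $\ell$. It remains to bound $\int_JG$ from below.

We claim that $G(w)\ge c\min\{w^2,1\}$ with an absolute $c>0$. If $|w|\ge8$, then $\int_0^1v(wu)\,du\le2/|w|$, so $G(w)\ge\frac14$. The same conclusion holds if $v\le\frac12$ between $0$ and $w$. In the remaining case $m'=v\ge\frac12e^{-16}$ between $0$ and $w$, and so $G(w)\ge\int_0^1u\,m(wu)^2du\ge cw^2$. The claim shows that $\ell^{-3}\int_JG$ is bounded away from zero for $\ell\le5$.

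Now let $\ell\to0$. We may assume that $G(w)\le\ell^2$ for some $w\in J$, since otherwise $\int_JG\ge\ell^3$. By the claim, $J$ lies in an interval $[-C'\ell,C'\ell]$ with an absolute $C'$, and $m^2\le1-v\le2\ell^2$ at some point of that interval. Consequently $v=1-O(\ell)$ and $m(w)=m(0)+w+O(\ell^2)$ on the whole interval, with $m(0)=O(\ell)$. Thus
$$G(w)\ge\int_0^1u\,(m(0)+wu)^2du-O(\ell^3),\qquad w\in J.$$
The last integral is a nonnegative quadratic polynomial in $w$ with leading coefficient $\frac14$. Therefore $\int_JG\ge\ell^3/48-O(\ell^4)$.
$\blacksquare$

\medskip
The main lemma adds one coordinate. Induction over sections is a standard device, used in particular by Talagrand \cite{Tal}. Here it is applied to normal scores.

\begin{lemma}\label{lm:main}
Suppose that $k\ge2$, $r>2a_k$, $s>0$, $b>0$, and
$$\psi_{k-1}(r)\ge s,\qquad \psi_{k-1}(r-2a_k)\ge s-2b .$$
Then $\psi_k(r)$ is at least the right side of (\ref{eq:g1}). If $b\le1$ and $\ell\le5$, it is also at least the right side of (\ref{eq:g2}).
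\end{lemma}
\textit{Proof:}
Take $A$ and $B$ as in the definition of $\psi_k(r)$, and let $A_\omega$, $B_\omega$ be their sections at the value $\omega$ of the last coordinate. For all $\omega,\omega'$,
$$d(A_\omega,B_\omega)\ge r,\qquad d(A_\omega,B_{\omega'})\ge r-2a_k>0 .$$
Put $h(\omega)=-\nu(B_\omega)$ and $h^*=\sup h$. Some $B_\omega$ has positive probability. Some $A_\omega$ also has positive probability, and it is disjoint from every $B_{\omega'}$. Hence $h^*$ is finite. The assumptions give
$$\nu(A_\omega)\ge s+H(\omega),\qquad H(\omega):=\max\{h(\omega),\,h^*-2b\};$$
the inequalities which involve a null section hold trivially. Therefore
$$\Pb(B)\le\Eb\,\Phi(H(X_k)),\qquad 1-\Pb(A)\ge\Eb\,\Phi(H(X_k)+s).$$
With $x=h^*-b$ and $U=x-H(X_k)$ we have $|U|\le b$ and $\nu(A)+\nu(B)\ge g(x+s)-g(x)$. Lemma~\ref{lm:g} completes the proof.
$\blacksquare$

\medskip
The following observation leads from sets to deviations from the mean. Suppose that $\Eb f=0$, $T>0$, and $A=\{f\ge T\}$ has positive probability. Let $q(u)$ be the smallest quantile of $f$ of order $\Phi(u)$, so that $q(Z)$ has the law of $f$. If $u>\nu(A)$, then $q(u)\ge T$. If $u<\nu(A)$, then $q(u)<T$, and the set $\{f\le q(u)\}$ has probability at least $\Phi(u)$ and distance at least $T-q(u)$ from $A$. Hence
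\begin{equation}\label{eq:quant}
T\le\Eb[T-q(Z);\,Z<\nu(A)],\qquad \psi_n(T-q(u))\le\nu(A)-u\quad\mbox{for }u<\nu(A).
\end{equation}

\section{Generalized Bernoulli problem}\label{sec:bern}

Put $\kappa=1.04$ and
$$\tau^2:=\sigma^2+\kappa a^2\log\frac{\sigma^2}{a^2}.$$

\begin{theorem}\label{th:iso}
For every $r>0$ we have $\psi_n(r)\ge(r-2a)/\tau$.
\end{theorem}
\textit{Proof:}
Number the variables so that $a_1=a$, and let $\tau_k^2=\sigma_k^2+\kappa a^2\log(\sigma_k^2/a^2)$. We prove by induction that $\psi_k(r)\ge(r-2a)/\tau_k$. This is trivial for $r\le2a$, so let $r>2a$. Then $\psi_1(r)=\infty$. For $k\ge2$, Lemma~\ref{lm:main} applies with $s=(r-2a)/\tau_{k-1}$ and $b=a_k/\tau_{k-1}\le1$. It remains to note that
$$\tau_{k-1}^2e^{b^2}\le\tau_{k-1}^2+a_k^2+(e-2)\,a^2\frac{a_k^2}{\sigma_{k-1}^2}\le\tau_k^2 .$$
Here we used $e^u\le1+u+(e-2)u^2$ and $u\log2\le\log(1+u)$ for $0\le u\le1$, together with $e-2<\kappa\log2$.
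$\blacksquare$

\begin{theorem}\label{th:gauss}
Suppose that $t>0$, $x=t/\tau$, $\theta=a/\tau$, and $y$ is the unique root of
\begin{equation}\label{eq:root}
\Psi(y)+\theta(2\Phi(y)-1)=x .
\end{equation}
Then $y<x$, and
\begin{equation}\label{eq:gauss}
\Pb(|f-\Eb f|\ge t+a)\le\Pbar(y)+\Pbar(2x-y).
\end{equation}
\end{theorem}
\textit{Proof:}
The left side of (\ref{eq:root}) increases from $-\theta$ to $\infty$, and it exceeds $x$ at $y=x$. So the root exists, is unique, and is less than $x$.

Assume that $\Eb f=0$, and let $T=t+a$, $A=\{f\ge T\}$, $B=\{f\le-T\}$. If $\Pb(A)>0$, then (\ref{eq:quant}) and Theorem~\ref{th:iso} give
$$t+a\le2a\,\Phi(\nu(A))+\tau\Psi(\nu(A)),$$
that is, $\nu(A)\ge y$. In the same way $\nu(B)\ge y$. Since $d(A,B)\ge2t+2a$, Theorem~\ref{th:iso} also gives $\nu(A)+\nu(B)\ge2x$. These three inequalities remain true if $A$ or $B$ is null, its score being $+\infty$.

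The function $F(u)=\Pbar(u)+\Pbar(2x-u)$ decreases for $u\le x$. Therefore
$$\Pb(A)+\Pb(B)\le F(\min\{\nu(A),\nu(B),x\})\le F(y).\qquad\blacksquare$$

The next theorem is our first main result.

\begin{theorem}\label{th:one}
The bound (\ref{eq:one}) is valid: for every $t>0$,
$$\Pb(|f-\Eb f|\ge t+a)\le\exp\Big\{-\frac{t^2}{2\sigma^2}\Big\}.$$
\end{theorem}
\textit{Proof:}
Put $z=t/\sigma$ and $b=a/\sigma\le1$. If $zb+b^2/2\ge\log2$, the assertion follows from (\ref{eq:mcd}). We therefore assume that
\begin{equation}\label{eq:region}
zb+b^2/2<\log2,
\end{equation}
and show that the right side $F$ of (\ref{eq:gauss}) is at most $e^{-z^2/2}$. From the definition of $\tau$,
\begin{equation}\label{eq:ratio}
\frac{z^2}{x^2}=1+\kappa b^2\log b^{-2}\le1+\frac\kappa e,\qquad \theta^{-2}=b^{-2}+\kappa\log b^{-2}.
\end{equation}
In particular, $0.85z\le x\le z$ and $\theta\le b$.

\textit{Case 1: $y\le0$.} By (\ref{eq:root}), $x\le\Psi(y)\le\phi(y)$. Hence $x|y|\le\phi(1)<0.242$ and $2x^2\le1/\pi$. It follows that
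$$1-F=\Phi(y)-\Phi(y-2x)\ge2x\phi(y)e^{-2x|y|-2x^2}\ge0.89x^2\ge\frac{z^2}2\ge1-e^{-z^2/2}.$$

In the other two cases $y>0$. Put $m=x-y>0$. By (\ref{eq:root}), $m$ is the convex combination
\begin{equation}\label{eq:m}
m=2\Pbar(y)\,\frac{\lambda(y)-y}2+(1-2\Pbar(y))\,\theta .
\end{equation}
Since $\lambda(y)-y\le\lambda(0)<0.8$, we have $m\le\max\{0.4,\theta\}\le1$.

\textit{Case 2: $y>0$, $z\le1.4$.} The function $\Phi$ is concave on $[0,\infty)$, and $(2\Phi(1.19)-1)/1.4>0.547$. Therefore
$$1-F=e^{-m^2/2}\int_{-x}^x\phi(u)\cosh(mu)\,du\ge0.547\,z\,e^{-m^2/2}.$$
If $z\le0.65$, this is at least $0.33z\ge z^2/2$, which suffices.

If $z>0.65$, then $b<0.7$ by (\ref{eq:region}), and $\theta^{-2}>2.72$ by (\ref{eq:ratio}). So $e^{-m^2/2}>0.83$ and $1-F>0.45z$. On the other hand, $(1-e^{-z^2/2})/z$ increases on $(0,1.4]$, because $e^{z^2/2}\le1+z^2$ there, and its value at $1.4$ is less than $0.447$.

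\textit{Case 3: $y>0$, $z>1.4$.} Now $x>1$, $b<0.43$ and $\theta^{-2}>7$, so $m\le0.4$. We have $x\theta\le zb<\log2$ and
$$x\,\frac{\lambda(y)-y}2\le\frac{(y+0.4)(\lambda(y)-y)}2\le\frac{1+0.32}2<\log2 .$$
By (\ref{eq:m}), $mx<\log2$. Also $\lambda(x)-x\le\lambda(1)-1<0.526$, so $m\lambda(x)<0.904$. The log-concavity of $\Pbar$ gives
$$F=\Pbar(x-m)+\Pbar(x+m)\le2\Pbar(x)\cosh(m\lambda(x))\le\frac{1.15\,e^{-x^2/2}}{\lambda(x)} .$$
The function $b^2\log(1/b)$ increases up to $e^{-1/2}$, and $b<(\log2)/z<e^{-1/2}$. Since $\kappa\log^22<\frac12$, (\ref{eq:ratio}) yields
$$\frac{z^2-x^2}2\le\kappa z^2b^2\log\frac1b\le\frac12\log\frac z{\log2}.$$
Thus $Fe^{z^2/2}\le1.39\sqrt z/\lambda(x)$. Finally, the convex function $\lambda$ lies above its tangent at $1$, where $\lambda(1)=1.5251\ldots$ and $\lambda'(1)=0.8009\ldots$ Hence
$$\lambda(x)\ge0.72+0.8x\ge0.72+0.68z\ge2\sqrt{0.72\cdot0.68\,z}>1.39\sqrt z .\qquad\blacksquare$$

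\begin{corollary}\label{cor:bern}
For Bernoulli trials with integer $np$ and integer $n\varepsilon\ge0$,
$$\Pb\Big(\Big|\frac1n\sum_{i=1}^nX_i-p\Big|>\varepsilon\Big)\le\exp\Big\{-2n\Big(\varepsilon+\frac1{2n}\Big)^2\Big\}.$$
The same bound holds for $\Pb(|f-\Eb f|>n\varepsilon)$ whenever all $c_i=1$ and $f-\Eb f$ takes only integer values.
\end{corollary}
\textit{Proof:} The event in question is $|f-\Eb f|\ge n\varepsilon+1$. Apply Theorem~\ref{th:one} with $t=n\varepsilon+\frac12$. $\blacksquare$

\subsection{Optimal values of the coefficients}\label{ssec:opt}

Let $R_n$ be a sum of $n$ independent symmetric signs. For this function $a=1$ and $\sigma^2=n$.

\begin{proposition}\label{pr:opt}
In (\ref{eq:one}), none of the constants $\alpha=1$, $\beta=2$ and $\frac12$ can be improved while the other two are kept. For every fixed $z=t/\sigma>0$, the bound (\ref{eq:gauss}) is asymptotically exact as $a/\sigma\to0$.
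\end{proposition}
\textit{Proof:}
We have $\Pb(|R_n|\ge z\sqrt n+1)\to2\Pbar(z)$. Letting $z\to0$ gives $\alpha\ge1$, and letting $z\to\infty$ gives $\beta\le2$. Since $|R_1|=a$ surely, a correction smaller than $a$ is impossible.

As $a/\sigma\to0$, the bound (\ref{eq:gauss}) tends to $\Pbar(y)+\Pbar(2z-y)$, where $\Psi(y)=z$. Take $y'>y$ and $f=\min\{R_n,y'\sqrt n\}$. (Functions of this distance type are the usual extremal functions for deviations from the mean; see \cite{Dz}.) Then $\Eb f/\sqrt n\to y'-\Psi(y')$, and by the central limit theorem
$$\liminf_{n\to\infty}\Pb(|f-\Eb f|\ge z\sqrt n+1)\ge\Pbar(y')+\Pbar(z+\Psi(y')-y').$$
It remains to let $y'$ decrease to $y$.
$\blacksquare$

\begin{remark}
This limit is strictly larger than $2\Pbar(z)$. So for general functions the right side of (\ref{eq:one}) cannot be replaced by the two-sided normal tail.
\end{remark}

\section{Asymptotic bounds without continuity correction}\label{sec:asym}

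Theorem~\ref{th:iso} loses the distance $2a$. At large distances we can apply it to the smallest weights only, and recover almost all of the loss from the last term of (\ref{eq:g2}).

\begin{theorem}\label{th:iso2}
As $r\to\infty$, uniformly in $n$, in the distributions and in the weights,
\begin{equation}\label{eq:iso2}
\psi_n(r\sigma)\ge r-\frac{48+o(1)}{r^3}.
\end{equation}
\end{theorem}
\textit{Proof:}
Order the weights so that $a_1\le\ldots\le a_n$.

\textit{Step 1: large weights.} As in \cite{BGH,Pin12}, we first consider the largest weight. If $n=1$ and $r>2$, the left side of (\ref{eq:iso2}) is infinite. Suppose that $n\ge2$ and $a_n>4\sigma/r$. Then $r\sigma_{n-1}\le r\sigma-ra_n^2/(2\sigma)\le r\sigma-2a_n$. Each of two given sets has a section whose probability is at least its own. Hence
$$\psi_n(r\sigma)\ge\psi_{n-1}(r\sigma-2a_n)\ge\psi_{n-1}(r\sigma_{n-1}),$$
and the last variable may be deleted. Repeating this and rescaling, we may assume that $\sigma=1$ and $a_n\le4/r$.

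\textit{Step 2: the induction hypothesis.} Fix $0<\delta<0.1$. Below, $r$ is large in terms of $\delta$, and the symbols $O$ and $o$ depend on $\delta$ only. Let $j$ be the first index with $\sigma_j^2\ge\delta$. Then $\sigma_j^2\le2\delta$. For $\rho>0$ put
$$K=r^{-3/2},\qquad w_k=\rho-r\sigma_k^2,\qquad e_k=2a_k+2ra_k^{3/2},\qquad \Lambda=\frac{48}{(1-3\delta)^2}.$$
Apply Theorem~\ref{th:iso} to the first $k\ge j$ variables. For these variables the quantity $1-\sigma/\tau$ is at most $\kappa\delta^{-1}a_k^2\log(1/a_k)\le a_k^{3/2}$. Therefore
\begin{equation}\label{eq:crude}
\sigma_k\psi_k(\rho)\ge\rho-2a_k-\rho a_k^{3/2}\ge\rho-e_k-\tfrac12Kw_k^2 .
\end{equation}
The second inequality uses $\rho\le r+|w_k|$ and
$$|w_k|a_k^{3/2}\le\tfrac12Kw_k^2+\frac{a_k^3}{2K}\le\tfrac12Kw_k^2+4a_k^{3/2}.$$
Define
$$D_j=e_j,\qquad D_k=D_{k-1}-a_k^2\Big(\frac{e_k}{1-2\delta}-\frac\Lambda{r^3}\Big),\quad k>j .$$
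The sequence $e_k$ is nondecreasing, and $1-2\delta\le\sum_{k>j}a_k^2\le1$. Hence
\begin{equation}\label{eq:D}
|D_k|\le2e_k+\Lambda r^{-3}=o(1),\qquad D_n\le\Lambda r^{-3}.
\end{equation}
We shall prove, for $j\le k\le n$ and all $\rho>0$, that
\begin{equation}\label{eq:hyp}
\sigma_k\psi_k(\rho)\ge\rho-D_k-Kw_k^2 .
\end{equation}
For $k=n$ and $\rho=r$ this gives $\psi_n(r)\ge r-\Lambda r^{-3}$. Since $\delta$ is arbitrary, the theorem follows.

\textit{Step 3: the induction step.} If $k=j$, or if $Kw_k^2\ge2$, then (\ref{eq:hyp}) follows from (\ref{eq:crude}) and (\ref{eq:D}). So let $k>j$ and $Kw_k^2<2$, and assume (\ref{eq:hyp}) for $k-1$. Write
$$v=\sigma_{k-1}^2,\qquad w=w_{k-1}=w_k+ra_k^2,\qquad D=D_{k-1},\qquad N=\rho-D-Kw^2 .$$
Then $|w|\le2r^{3/4}$, $\rho>2a_k$, and
\begin{equation}\label{eq:N}
\frac Nv=r+\frac{w-D-Kw^2}{v}=r(1+o(1)).
\end{equation}
The induction hypothesis at $\rho$ and at $\rho-2a_k$ gives the assumptions of Lemma~\ref{lm:main} with
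$$s=\frac N{\sqrt v},\qquad b=\frac{a_k}{\sqrt v}\big(1-2K(w-a_k)\big).$$
Here $b=o(1)$ and $\ell=ra_k(1+o(1))\le5$. Multiplying (\ref{eq:g2}) by $\sigma_k=\sqrt{v+a_k^2}$, we obtain
\begin{equation}\label{eq:step}
\sigma_k\psi_k(\rho)\ge N+\frac N2\Big(\frac{a_k^2}v-b^2\Big)+(\gamma(\ell)+o(1))\,r^3a_k^4,
\end{equation}
where errors of order $ra_k^4$ are included in the last term. By (\ref{eq:N}), and since $rK\to0$ and $Kw\to0$,
\begin{align*}
\frac N{2a_k^2}\Big(\frac{a_k^2}v-b^2\Big)&=\frac Nv\big(2Kw+O(Ka_k+K^2w^2)\big)\\
&=2Krw+\frac Kv\big((2+o(1))w^2-2wD\big)+o(a_k)\\
&\ge2Krw-\frac{KD^2}v+o(a_k).
\end{align*}
Insert this in (\ref{eq:step}) and use $w^2-2rwa_k^2\le w_k^2$:
$$\sigma_k\psi_k(\rho)\ge\rho-D-Kw_k^2+a_k^2\big[(\gamma(\ell)+o(1))r^3a_k^2-o(a_k+|D|)\big].$$
It remains to show that the square bracket is at least $e_k/(1-2\delta)-\Lambda r^{-3}$.

Put $u=r^3a_k$. Then $r^3e_k=2u+2r^{-1/2}u^{3/2}=2u+o(1+u^2)$, and $r^3|D|=O(1+u^2)$ by (\ref{eq:D}). After multiplication by $r^3$, the required inequality becomes
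$$\gamma(\ell)u^2+\Lambda\ge\frac{2u}{1-2\delta}+o(1+u^2).$$
For $u\ge r$ it holds because $\inf\gamma>0$. For $u<r$ we have $\ell=O(1/r)$, so $\gamma(\ell)=\frac1{48}+o(1)$, and it follows from $u^2/48+\Lambda\ge2u/(1-3\delta)$.
$\blacksquare$

\medskip
We can now prove our second main result.

\begin{theorem}\label{th:two}
The relation (\ref{eq:two}) is valid. Moreover, uniformly in $n$, $X_i$, $c_i$ and $f$,
\begin{equation}\label{eq:oneside}
\Pb(f-\Eb f\ge z\sigma)\le\Pbar(z)\big(1+O(z^{-2})\big),\qquad z\to\infty .
\end{equation}
\end{theorem}
\textit{Proof:}
Assume that $\Eb f=0$ and $\sigma=1$, and let $A=\{f\ge z\}$, $B=\{f\le-z\}$. Since $\psi_n\ge0$, Theorem~\ref{th:iso2} gives an absolute constant $C_1$ such that $\psi_n(\rho)\ge\rho-C_1(1+\rho)^{-3}$ for all $\rho>0$. If $\Pb(A)>0$, then by (\ref{eq:quant})
$$z\le\Psi(\nu(A))+C_1\Eb\,(1+(z-f)_+)^{-3}\le\Psi(\nu(A))+O(z^{-3}),$$
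where we bounded $\Pb(f\ge z/2)$ by (\ref{eq:mcd}). As $\Psi(y)\le y+\phi(y)$ for $y\ge0$, we obtain $\nu(A)\ge z-C_2z^{-3}$ for large $z$, with an absolute $C_2$. This is trivial if $A$ is null, and the same bound holds for $B$. Furthermore,
\begin{equation}\label{eq:lin}
\Pbar(z+u)=\Pbar(z)\big(1-zu+O(z^{-4})\big)\quad\mbox{for }u=O(z^{-3}).
\end{equation}
This proves (\ref{eq:oneside}).

Let $u_A=\min\{\nu(A)-z,\,C_2z^{-3}\}$, and define $u_B$ in the same way. If either of them equals $C_2z^{-3}$, then $u_A+u_B\ge0$. Otherwise Theorem~\ref{th:iso2} with $r=2z$ gives $u_A+u_B\ge-(6+o(1))z^{-3}$. In both cases, by (\ref{eq:lin}),
$$\Pb(A)+\Pb(B)\le\Pbar(z+u_A)+\Pbar(z+u_B)\le2\Pbar(z)\Big(1+\frac{3+o(1)}{z^2}\Big).$$

For the opposite inequality, let $k=\lceil z^4/6\rceil$, and let $n$ be the largest integer with the parity of $k$ which does not exceed $k^2/z^2$. Then
$$z\le k/\sqrt n\le z+O(z^{-5}),\qquad n^{-1/2}=6z^{-3}+O(z^{-7}).$$
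If $x\sqrt n$ is a possible value of $R_n$ and $z\le x\le z+1$, Stirling's formula gives
\begin{align*}
\Pb(R_n=x\sqrt n)&=\frac2{\sqrt n}\,\phi(x)\exp\Big\{-\frac{x^4}{12n}+O(z^{-4})\Big\}\\
&=\big(1-3z^{-2}+O(z^{-3})\big)\int_{x-1/\sqrt n}^{x+1/\sqrt n}\phi(u)\,du .
\end{align*}
Sum over these $x\ge k/\sqrt n$. The normal tail beyond $z+\frac12$ is $O(e^{-z/2})\Pbar(z)$, so (\ref{eq:lin}) yields
$$\Pb(R_n\ge k)\ge\big(1-3z^{-2}+O(z^{-3})\big)\,\Pbar\Big(\frac{k-1}{\sqrt n}\Big)=\Pbar(z)\big(1+3z^{-2}+O(z^{-3})\big).$$
Since $\Pb(|R_n|\ge z\sqrt n)\ge2\Pb(R_n\ge k)$, the proof is complete.
$\blacksquare$

\begin{remark}
The sets $\{R_n\ge k\}$ and $\{R_n\le-k\}$ show that the constant $48$ in (\ref{eq:iso2}) is also optimal.
\end{remark}

\subsection{Relations between bounds}\label{ssec:rel}

The bound of Corollary~\ref{cor:bern} is strictly smaller than (\ref{eq:nik}) for all admissible $n$, $p$ and $\varepsilon$. Theorem~\ref{th:one}, from which it comes, needs no lattice structure, no common distribution, no equality of the $c_i$ and no linearity of $f$.

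For general functions, write a bound as $\alpha(z)e^{-z^2/2}$. Inequality (\ref{eq:mcd}) has $\alpha(z)=2$. Inequality (\ref{eq:pin}) has $\alpha(z)=4.547\ldots/\lambda(z)$, which exceeds one for all $z\le4.3$. Theorem~\ref{th:one} gives the coefficient one for every $z$, at the price of the correction $a$. By Theorem~\ref{th:two}, the smallest coefficient which needs no correction is
$$\alpha(z)=\sqrt{\frac2\pi}\,\Big(\frac1z+\frac{2+o(1)}{z^3}\Big).$$
Thus the normal asymptotics conjectured by Efron for sums of signs holds for all functions with bounded differences.

\section{Concluding remarks}

The linear coefficient $\alpha=1$ is not a special feature of the binomial distribution. After the usual half-step correction it is available, together with the optimal exponent, for every function with bounded differences. For large deviations, no such function exceeds the worst case of symmetric Bernoulli trials in the first two terms of (\ref{eq:two}).

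Theorems~\ref{th:iso}--\ref{th:one} are explicit and hold for all deviations. Theorems~\ref{th:iso2} and \ref{th:two} are uniform but asymptotic, and we have not computed numerical values for their remainders. We have also not determined the best constant in the $O(z^{-2})$ term of the one-sided bound (\ref{eq:oneside}).

\end{document}
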